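\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Optimal posterior inference on the path-dependent volatility of a jump diffusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of the volatility of asset prices is thought to be generated by their own past, through a mechanism that is not known. We consider a $d$-dimensional jump diffusion, sampled $n$ times on a fixed interval, whose volatility is a function of $m$ hidden factors driven by the price, plus an exogenous component. The number of factors, their dynamics, their link to the volatility and the law of the jumps are all unknown. We determine the minimax rate for recovering the volatility path, for every $d$ and $m$ and every smoothness $s\ge1$ of the coefficients. Hiding the factors has no effect on the rate, and there is no curse of dimensionality. The factors contribute an error of order $n^{-2s/(4s+3)}$ for one asset and any $m\ge2$, and at most $n^{-s/(2s+2)}$ for any number of assets. A single Gibbs posterior, built from a purposely misspecified model with no jumps, attains the minimax rate in every regime, adaptively and with no logarithmic loss. So does the associated real-time filter.
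\end{abstract}

\section{Introduction}
\label{S:intro}

A standard description of $d$ log-prices over a fixed period is the jump diffusion
\begin{equation}
\label{eq:X}
X_t=\int_0^t\beta_u\,du+\int_0^t\theta_u^{1/2}\,dW_u+J_t,\qquad t\in[0,1],
\end{equation}
where $\beta$ is a drift, $W$ is a Brownian motion, $J$ is a pure jump martingale, and the matrix $\theta_t$ is the volatility. Given observations at the times $t_i=i/n$, we want a posterior distribution for the path $t\mapsto\theta_t$. If $\theta$ is only known to be a semimartingale, it can be recovered at the slow rate $n^{-1/4}$ \citep[Ch.~8]{aj2014}. There is, however, substantial evidence that volatility is mostly a function of past returns and past squared returns \citep{gl2023}, in the spirit of the models of \citet{hr1998}. A general form of this hypothesis is
\begin{equation}
\label{eq:factor}
\theta_t=a(Y_t)+U_t,\qquad Y_t=\int_0^tf(Y_{u-})\,dX_u+\int_0^tg(Y_{u-})\,dA_u.
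\end{equation}
Here the vector $A_t=(t,[X]_t)$ collects calendar time and the quadratic covariation of $X$, the process $Y$ consists of $m$ unobserved factors, and $U$ is an exogenous remainder. The question we answer is how accurately $\theta$ can be learned from \eqref{eq:factor} when $m$, $a$, $f$ and $g$ are unknown and no model is available for $J$.

Our starting point is the work of \citet{mod2016}. For constant $\theta$ and finitely many jumps, they showed that a Gaussian likelihood that omits the jumps gives an efficient posterior once it is tempered and shifted. They left open whether this strategy works when the volatility depends on the path through $\theta_t=a(X_t)$, which is the case $Y=X$, $U=0$ of \eqref{eq:factor}. \citet{wfk2021} extended their method to infinite jump activity, microstructure noise and integrated volatility, and \citet{em2025} developed a robust Gaussian quasi-likelihood for parametric volatility functions. In all of this work the target is finite-dimensional. On the nonparametric side, the minimax rate for an $s$-smooth function $a(X_t)$ is $n^{-s/(2s+1)}$ when $d=1$ and there are no jumps \citep{h1999}, and \citet{mr2011} allow jumps by thresholding. \citet{gmss2020} prove posterior contraction for a deterministic function of time. In higher dimensions, \citet{hr2022} obtain the rate $n^{-s/(2s+d)}$ for a continuous diffusion that explores its whole domain over a growing horizon. In each of these nonparametric results the argument of the volatility function is observed.

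We show that the minimax rate for the volatility path in the model \eqref{eq:X}--\eqref{eq:factor} is
\begin{equation}
\label{eq:rate}
\eps_n+\rho_n+n^{-(2-r)/2},\qquad \rho_n=(\gamma n^{-H})^{1/(2H+1)},
\end{equation}
where $r\in[1,2)$ bounds the jump activity, $\gamma$ and $H$ are the size and the regularity of $U$, and, for $a$, $f$ and $g$ of smoothness $s\ge1$,
\begin{equation}
\label{eq:eps}
\eps_n=\begin{cases}
n^{-s/(2s+1)} & \text{if $m=1$},\\
n^{-2s/(4s+3)} & \text{if $d=1$ and $m\ge2$},\\
(n\log n)^{-s/(2s+2)} & \text{if $d\wedge m=2$},\\
n^{-s/(2s+2)} & \text{if $d\wedge m\ge3$}.
\end{cases}
\end{equation}
Thus $\eps_n=o(n^{-1/4})$ whenever $s>1$, and its exponent approaches the parametric one as $s$ grows, however many assets and factors there are. The same $\eps_n$ would be unavoidable if the factors were observed and their dynamics known. To our knowledge, the last three rates in \eqref{eq:eps} are new, as is the first when the factor is hidden.

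The rate \eqref{eq:rate} is attained by one posterior distribution, whose construction involves none of $m$, $s$, $\gamma$, $H$ and $r$. Section~\ref{S:model} introduces its misspecified likelihood and gives, in Theorem~\ref{thm:oracle}, a risk bound that holds for any prior. Section~\ref{S:factors} describes our prior and states the main results, the upper bound in Theorem~\ref{thm:upper} and the matching lower bound in Theorem~\ref{thm:lower}. Special cases, including the problem posed by \citet{mod2016}, are discussed in Section~\ref{S:examples}.

\section{A misspecified model}
\label{S:model}

All processes are defined on a filtered space $(\Omega,\F,(\F_t))$ satisfying the usual conditions, and $|\cdot|$ is the Euclidean or Frobenius norm. Fix $K,B\ge2$, and let $\Theta$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[K^{-1},K]$. The only assumption in this section is the following.
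\begin{itemize}
\item[(A1)] The process $\theta$ is c\`adl\`ag, adapted and $\Theta$-valued, and $\beta$ is predictable with $|\beta_t|\le B$. The process $J$ is a purely discontinuous martingale with $J_0=0$. Its jump measure has a predictable compensator $\nu_t(dx)\,dt$ with $\int(|x|^r\vee|x|^4)\,\nu_t(dx)\le B$, where $r\in[1,2)$.
\end{itemize}
Jumps of finite variation correspond to $r=1$. The drift and the compensator may depend in any way on the past, including the past of $W$.

Write $D_i=X_{t_i}-X_{t_{i-1}}$, $Z_i=n^{1/2}D_i$ and $\theta_i^\star=\theta_{t_{i-1}}$, for $i=1,\ldots,n$. The working model has no drift and no jumps. It says that, given the past, $Z_i\sim\nm(0,\vartheta_i)$, where $\vartheta_i=\vartheta_i(\xi)\in\Theta$ is a measurable function of a parameter $\xi$ and of $D_1,\ldots,D_{i-1}$.

One large jump would dominate the likelihood of this model, and its effect on a whole volatility path cannot be removed by a location shift. We therefore make the correction inside the likelihood. Let $p_\theta$ be the $\nm(0,\theta)$ density, fix any $\eta>0$, and put
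\[
w(z)=e^{-|z|^2/(2\eta^2)},\qquad q(\theta)=1-\int wp_\theta=1-\det(I+\eta^{-2}\theta)^{-1/2},
\]
\begin{equation}
\label{eq:ell}
\ell(\theta,z)=w(z)\log p_\theta(z)+\{1-w(z)\}\log q(\theta).
\end{equation}
This is the censored likelihood score of \citet{dpv2011}. It is the average log-likelihood of an experiment that reports $z$ with probability $w(z)$ and otherwise reports only that it was withheld. Large increments have bounded influence, and the term in $q$ offsets the downweighting exactly, so $\eta$ need not vary with $n$. For a prior $\Pi$ on $\xi$ and any fixed temperature $\kappa>1$, the posterior after $i$ observations is
\begin{equation}
\label{eq:post}
\Pi_i(d\xi)\propto\exp\Bigl\{\frac1\kappa\sum_{j=1}^i\ell(\vartheta_j(\xi),Z_j)\Bigr\}\,\Pi(d\xi).
\end{equation}
The associated filter $\hat\theta_i=\int\vartheta_i\,d\Pi_{i-1}$ estimates $\theta_{t_{i-1}}$ from the data available at time $t_{i-1}$. With $\|v\|_n^2=n^{-1}\sum_{i=1}^n|v_i|^2$, we assess the final posterior and the filter together through
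\[
R_n=\E\int\|\vartheta(\xi)-\theta^\star\|_n^2\,\Pi_n(d\xi)+\E\|\hat\theta-\theta^\star\|_n^2.
\]
By Markov's inequality, $R_n^{1/2}$ is a posterior contraction rate.

The bound on $R_n$ uses a \emph{comparison sequence}. By this we mean an auxiliary probability space $(\Xi,\mathcal G,Q)$ together with $\Theta$-valued, $\F_{t_{i-1}}\otimes\mathcal G$-measurable variables $\bar\vartheta_i$, $i=1,\ldots,n$. For fixed $\omega\in\Omega$, let $\bar\mu$ be the law of $\bar\vartheta\in\Theta^n$ under $Q$, and let $\mu$ be the law of $\vartheta(\xi)\in\Theta^n$ under $\Pi$. Write $\KL$ for the Kullback--Leibler divergence.

\begin{theorem}
\label{thm:oracle}
Under \textup{(A1)}, for every prior and every comparison sequence,
\[
R_n\le C\Bigl\{\E\int\|\bar\vartheta-\theta^\star\|_n^2\,dQ+\frac{\E\,\KL(\bar\mu,\mu)}{n}+\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\E|\theta_t-\theta_i^\star|^2\,dt+n^{-(2-r)}\Bigr\},
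\]
where $C$ depends only on $d,K,B,\eta$ and $\kappa$.
\end{theorem}

\begin{proof}
See Appendix~\ref{A:oracle}.
\end{proof}

The argument follows the information-theoretic bounds of \citet{z2006} for tempered posteriors and of \citet{b1998} for sequential prediction. The last two terms are the whole cost of the misspecification. What matters for us is that $\mu$ is a distribution on volatility paths \emph{along the realized data}. The prior is not charged for the behavior of $\vartheta(\xi)$ along price paths that did not occur.

\section{Learning the hidden factors}
\label{S:factors}

For $s\ge1$, put $s_0=\lceil s\rceil-1$. The $C^s$ norm of a function on $\RR^m$ is the maximum of the supremum norms of its derivatives of orders $0,\ldots,s_0$ and the $(s-s_0)$-H\"older constants of those of order $s_0$. For $\gamma\in[0,B]$ and $H\in(0,1]$, let $\cP=\cP(m,s,\gamma,H,r)$ be the class of all models that satisfy (A1), \eqref{eq:factor} and the following two conditions.
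\begin{itemize}
\item[(A2)] Every entry of $f$, of $g$ and of the symmetric matrix $a$ has $C^s$ norm at most $B$.
\item[(A3)] $U$ is c\`adl\`ag and adapted, $U_0=0$, and $\E|U_t-U_u|^2\le\gamma^2|t-u|^{2H}$ for all $t,u$.
\end{itemize}

The prior is as follows. Draw $\tilde m$, $L$, $\log_2M$ and $\log_2(1/\rho)$ independently from the geometric distribution with masses $2^{-1},2^{-2},\ldots$ on $1,2,\ldots$, and draw $\sigma$ independently from the standard exponential distribution. Let $\mathcal D_j$ be the partition of $\RR^{\tilde m}$ into half-open dyadic cubes of side $2^{-j}$, and let $y_I$ be the lower corner of the cube $I$. Take the entries of $\tilde f$ and $\tilde g$, and the upper triangular entries of the symmetric matrix $\tilde a$, to be independent copies of the random piecewise polynomial
\begin{equation}
\label{eq:prior}
y\mapsto\sum_{j=0}^L2^{-j\sigma}\sum_{I\in\mathcal D_j}1_I(y)\sum_{|\alpha|\le\sigma}\zeta_{I,\alpha}\,\{2^j(y-y_I)\}^\alpha.
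\end{equation}
Here $\alpha$ is a multi-index of degree $|\alpha|$ and the $\zeta_{I,\alpha}$ are iid $\nm(0,1)$. Independently, let $u_0=0,u_1,\ldots,u_{M-1}$ be a random walk in the symmetric matrices whose steps are $\rho$ times standard Gaussian. The parameter $\xi$ consists of all these quantities. It defines the recursion
\begin{equation}
\label{eq:rec}
y_0=0,\qquad y_i=y_{i-1}+\tilde f(y_{i-1})D_i+\tilde g(y_{i-1})\,(n^{-1},D_iD_i^\top),
\end{equation}
in which $(n^{-1},D_iD_i^\top)$ is read as a column vector, and the volatilities
\begin{equation}
\label{eq:vartheta}
\vartheta_i(\xi)=\mathrm{proj}_\Theta\bigl\{\tilde a(y_{i-1})+u_{\lfloor Mt_{i-1}\rfloor}\bigr\}.
\end{equation}
The projection onto the convex set $\Theta$ clips the eigenvalues. The working model is therefore a nonparametric recursion of GARCH type. Misspecified parametric recursions of this kind were studied as volatility filters, at the rate $n^{-1/4}$, by \citet{nf1994}.

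\begin{theorem}
\label{thm:upper}
Let $\Pi_n$ be the posterior \eqref{eq:post} based on \eqref{eq:prior}--\eqref{eq:vartheta}. For all $d,m\ge1$, $s\ge1$, $H\in(0,1]$ and $r\in[1,2)$, there is a constant $C$ such that
\[
\sup_{\cP}R_n\le C\bigl\{\eps_n^2+\rho_n^2+n^{-(2-r)}\bigr\}\qquad\text{for all $n\ge2$ and $\gamma\in[0,B]$},
\]
with $\rho_n$ as in \eqref{eq:rate} and $\eps_n$ as in \eqref{eq:eps}.
\end{theorem}

\begin{proof}
See Appendix~\ref{A:upper}.
\end{proof}

The four cases in \eqref{eq:eps} come from the geometry of the factor path. Let $\cN(S,h)$ be the number of cubes of the grid with side $h$ that meet a set $S$. In the order of the cases in \eqref{eq:eps}, define
\[
\Lambda(h)=h^{-1},\qquad h^{-3/2},\qquad h^{-2}/\log(e/h),\qquad h^{-2}.
\]
Suppose that $\tilde m=m$ and that $\tilde f$ and $\tilde g$ are non-random measurable functions within uniform distance $O(\delta)$ of $f$ and $g$, where $\delta\le1$. We show in Appendix~\ref{A:cover} that, uniformly over $\cP$,
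\begin{gather}
\max_{i\le n}\E|y_i-Y_{t_i}|^2\lesssim\delta^2+n^{-1},\label{eq:stable}\\
\E\,\cN(\{y_0,\ldots,y_n\},h)\lesssim\Lambda(h)\qquad\text{whenever }\delta+n^{-1/2}\lesssim h\le1.\label{eq:cover}
\end{gather}
The exponent $3/2$ has a simple source. During a time $h$, a single price moves the factors along a segment of length about $h^{1/2}$, up to an error of order $h$. Each of the $h^{-1}$ time windows thus meets about $h^{-1/2}$ cubes, whatever $m$ is. In every case, $\eps_n$ is of the order of $h^s$ for the $h$ that solves $nh^{2s}=\Lambda(h)$.

In regression, posteriors are known to adapt to the covering number of the observed predictors \citep{yd2016,twcd2024}. Those results do not apply here, since the predictors $y_i$ are generated by the unknown parameter and change with it. Our proof uses the fact that the recursion \eqref{eq:rec} reads the coefficients of a cube only when it enters that cube. The visited cubes therefore form a stopping set, and only they contribute to the divergence in Theorem~\ref{thm:oracle}.

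No other procedure has a better rate.

\begin{theorem}
\label{thm:lower}
For all $d,m,s,H,r$ as in Theorem~\ref{thm:upper}, there are $c>0$ and $n_0$ such that
\[
\inf_{\tilde\theta}\sup_{\cP}\E\|\tilde\theta-\theta^\star\|_n^2\ge c\bigl\{\eps_n^2+\rho_n^2+n^{-(2-r)}\bigr\}\qquad\text{for all $n\ge n_0$ and $\gamma\in[0,B]$},
\]
where the infimum is over all estimators based on $X_{t_1},\ldots,X_{t_n}$. The bound $c\eps_n^2$ holds even if $\beta$, $J$ and $U$ vanish, $f$ and $g$ are known, and $Y_{t_1},\ldots,Y_{t_n}$ are observed.
\end{theorem}

\begin{proof}
See Appendix~\ref{A:lower}.
\end{proof}

The risk of a posterior is at least that of its mean. So Theorem~\ref{thm:lower} also covers every full Bayesian analysis, whatever model it uses for the jumps.

\section{Examples}
\label{S:examples}

Consider first $\theta_t=a(X_t)$, the case raised by \citet{mod2016}. Here one may fix $\tilde m=d$, $\tilde f=I$, $\tilde g=0$ and $u=0$ in the prior, so that $\Pi_n$ is a posterior for the function $a$ itself. The proof of Theorem~\ref{thm:upper} applies with the corresponding terms deleted. In the empirical norm at the observed prices, the posterior contracts at the rate $\eps_n+n^{-(2-r)/2}$, where
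\[
\eps_n=n^{-s/(2s+1)}\ \ (d=1),\qquad(n\log n)^{-s/(2s+2)}\ \ (d=2),\qquad n^{-s/(2s+2)}\ \ (d\ge3).
\]
This is optimal, because the models used for these two terms in Theorem~\ref{thm:lower} have the form $\theta_t=a(X_t)$ when $m=d$. For $d\ge3$ the jumps have no effect on the rate as long as $r\le1+1/(s+1)$, which includes some jumps of infinite variation. There is no conflict with the slower rate of \citet{hr2022}, whose loss covers the entire state space.

Next take $d=1$. The one-factor model of \citet{hr1998} has $dY_t=dX_t-\lambda Y_t\,dt$. The model of \citet{gl2023} has four factors, which are exponential averages of past returns and of past squared returns. Once their coefficients are modified outside a compact set to meet (A1) and (A2), these fall under the first and second lines of \eqref{eq:eps}. The posterior needs to know neither which model holds nor that the averages are exponential. With $s=3$, $U=0$ and $r\le6/5$, for instance, the error is $O(n^{-2/5})$ for any number of factors.

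Finally, the posterior loses nothing in rate when path dependence is absent. Taking $a$ constant, $s$ large, $r=1$ and $\gamma$ of order one gives the rate $n^{-H/(2H+1)}$. This covers rough volatility, and it equals $n^{-1/4}$ for semimartingale volatility. If $H=1/2$ and $\gamma$ is small, the exogenous term is $\gamma^{1/2}n^{-1/4}$. The familiar $n^{-1/4}$ barrier thus applies only to the part of the volatility that the price does not generate.

\section{Concluding remarks}
\label{S:discuss}

A likelihood that omits the jumps supports rate-optimal inference on an entire volatility path, even when that path is generated by hidden factors with unknown dynamics. The only feature of the class used by the procedure is the ellipticity bound $K$. The constants in our bounds depend on $d$ and $m$, although the exponents stabilize.

Our results concern rates. Unlike the Bernstein--von Mises theorem of \citet{mod2016} for constant volatility, they make no assertion about the coverage of credible sets. Evaluating \eqref{eq:vartheta} requires the coefficients of at most $n(L+1)$ cubes, but we have not studied how to sample from the posterior efficiently. It would also be of interest to allow microstructure noise, which would enter the recursion \eqref{eq:rec} as well as the likelihood.

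\appendix

\section{Proofs}

The constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, on $\gamma$, or on the particular model in the class.

\subsection{Proof of Theorem~\ref{thm:oracle}}
\label{A:oracle}

Write $\E_i=\E(\,\cdot\mid\F_{t_{i-1}})$ and
\[
b_i=n^{r/2-1}+n\,\E_i\int_{t_{i-1}}^{t_i}|\theta_t-\theta_i^\star|\,dt.
\]

\emph{Step 1: the effect of misspecification on one increment.} Let $\phi$ be smooth, and let $\|\phi\|_{(2)}$ be the largest supremum norm among its derivatives of orders $0$, $1$ and $2$. We claim that
\begin{equation}
\label{eq:onestep}
\Bigl|\E_i\phi(Z_i)-\int\phi\,p_{\theta_i^\star}\Bigr|\lesssim\|\phi\|_{(2)}\,b_i,
\end{equation}
also when $\phi$ depends smoothly on bounded $\F_{t_{i-1}}$-measurable parameters. Put
\[
v(u,x)=\int\phi\bigl(x+(1-u)^{1/2}z\bigr)\,p_{\theta_i^\star}(z)\,dz.
\]
Then $\partial_uv+\frac12\mathrm{tr}(\theta_i^\star\nabla^2v)=0$ and $\|v(u,\cdot)\|_{(2)}\le\|\phi\|_{(2)}$. Apply It\^o's formula to $v$ along $u=n(t-t_{i-1})$, $x=n^{1/2}(X_t-X_{t_{i-1}})$. The martingale terms are square integrable, and the drift is
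\[
n^{1/2}\beta_t\cdot\nabla v+\frac n2\mathrm{tr}\{(\theta_t-\theta_i^\star)\nabla^2v\}+\int\bigl\{v(u,x+n^{1/2}z)-v(u,x)-n^{1/2}z\cdot\nabla v\bigr\}\,\nu_t(dz).
\]
The last integrand is bounded by a constant times
\[
\|\phi\|_{(2)}\min(n^{1/2}|z|,\,n|z|^2)\le\|\phi\|_{(2)}\,n^{r/2}|z|^r.
\]
Integrating over $[t_{i-1},t_i]$ and using $n^{-1/2}\le n^{r/2-1}$ gives \eqref{eq:onestep}.

\emph{Step 2: the score under the Gaussian model.} For $\theta,\theta'\in\Theta$, let $\lambda=\ell(\theta,\cdot)-\ell(\theta',\cdot)$. This is a constant plus $w$ times a quadratic polynomial, and all its coefficients are $O(|\theta-\theta'|)$. Hence
\begin{equation}
\label{eq:smooth}
\|\lambda\|_{(2)}+\|e^{\lambda/\kappa}-1\|_{(2)}\lesssim|\theta-\theta'|.
\end{equation}
The quantity $-\int\lambda p_{\theta'}$ is the Kullback--Leibler divergence between the censored versions of $\nm(0,\theta')$ and $\nm(0,\theta)$. Censoring cannot increase the divergence, so
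\begin{equation}
\label{eq:kl}
-\int\lambda\,p_{\theta'}\lesssim|\theta-\theta'|^2.
\end{equation}
Let $\tau=1/\kappa\in(0,1)$. For $x,x'\ge0$ we have
\[
x^\tau x'^{\,1-\tau}\le\tau x+(1-\tau)x'-\min(\tau,1-\tau)(\sqrt x-\sqrt{x'})^2.
\]
Indeed, for $\tau\le1/2$ the right side equals $(1-2\tau)x'+2\tau\sqrt{xx'}$, and the weighted arithmetic--geometric mean inequality applies. The case $\tau>1/2$ is symmetric. By convexity of the exponential and then this inequality,
\[
\int e^{\lambda/\kappa}p_{\theta'}\le\int w\,p_\theta^\tau p_{\theta'}^{1-\tau}+q(\theta)^\tau q(\theta')^{1-\tau}\le1-\min(\tau,1-\tau)\int w\,(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2.
\]
On the unit ball, $w$ and both densities are bounded below, so the last integrand is at least $c(\log p_\theta-\log p_{\theta'})^2$. The polynomial $\log p_\theta-\log p_{\theta'}$ has quadratic part $-\frac12z^\top(\theta^{-1}-\theta'^{-1})z$. Equivalence of norms on quadratic polynomials therefore gives, for some $c_0>0$,
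\begin{equation}
\label{eq:affinity}
\int e^{\lambda/\kappa}p_{\theta'}\le1-2c_0|\theta-\theta'|^2.
\end{equation}

Now let $\vartheta\in\Theta$ be $\F_{t_{i-1}}$-measurable, and put $\lambda_i(\vartheta)=\ell(\vartheta,Z_i)-\ell(\theta_i^\star,Z_i)$. By \eqref{eq:onestep} and \eqref{eq:smooth}, replacing the Gaussian expectations in \eqref{eq:kl} and \eqref{eq:affinity} by $\E_i$ changes them by at most $C|\vartheta-\theta_i^\star|b_i$. Consequently,
\begin{align}
\E_ie^{\lambda_i(\vartheta)/\kappa}&\le1-c_0|\vartheta-\theta_i^\star|^2+C_0b_i^2,\label{eq:up}\\
-\E_i\lambda_i(\vartheta)&\lesssim|\vartheta-\theta_i^\star|^2+b_i^2.\label{eq:down}
\end{align}

\emph{Step 3: the posterior and the filter.} Let $G_i=\int\exp\{\kappa^{-1}\sum_{j\le i}\lambda_j(\vartheta_j)\}\,d\Pi$, so that $G_0=1$. Iterate \eqref{eq:up} for fixed $\xi$, using $1+x\le e^x$, and then integrate over the prior. This gives
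\[
\E\Bigl[G_n\,e^{-C_0\sum_ib_i^2}\int e^{c_0n\|\vartheta-\theta^\star\|_n^2}\,d\Pi_n\Bigr]\le1.
\]
Two applications of Jensen's inequality yield
\begin{equation}
\label{eq:evidence}
c_0n\,\E\int\|\vartheta-\theta^\star\|_n^2\,d\Pi_n\le-\E\log G_n+C_0\sum_i\E b_i^2.
\end{equation}
For the filter, note that $G_i/G_{i-1}=\int e^{\lambda_i(\vartheta_i)/\kappa}\,d\Pi_{i-1}$. By $\log x\le x-1$, \eqref{eq:up} and Jensen's inequality,
\[
\E_i\log(G_i/G_{i-1})\le-c_0|\hat\theta_i-\theta_i^\star|^2+C_0b_i^2.
\]
Summing over $i$ shows that $c_0n\,\E\|\hat\theta-\theta^\star\|_n^2$ is also bounded by the right side of \eqref{eq:evidence}.

For fixed $\omega$, $G_n$ is the $\mu$-integral of the exponential of a bounded function on $\Theta^n$. The Gibbs variational inequality gives
\[
-\log G_n\le-\frac1\kappa\int\sum_i\lambda_i(\bar\vartheta_i)\,dQ+\KL(\bar\mu,\mu).
\]
Take expectations, use Fubini's theorem, and apply \eqref{eq:down} at each point of $\Xi$. The theorem follows because $\E b_i^2\le2n^{r-2}+2n\int_{t_{i-1}}^{t_i}\E|\theta_t-\theta_i^\star|^2\,dt$. \qed

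\subsection{Proof of the claims in Equations \eqref{eq:stable} and \eqref{eq:cover}}
\label{A:cover}

By (A1), each of $X$ and $A$ is the sum of a process with bounded derivative and a martingale whose predictable variation has bounded derivative. So, for predictable $\phi$ and $0\le t\le t'\le1$, Doob's inequality gives
\begin{equation}
\label{eq:L2}
\E\sup_{t\le u\le t'}\Bigl|\int_t^u\phi\,dX\Bigr|^2\lesssim\int_t^{t'}\E|\phi_u|^2\,du,
\end{equation}
and likewise for $A$. The same holds conditionally on the past of a stopping time. Also, the expected total variation of $A$ on $[t,t']$ is $O(t'-t)$. From \eqref{eq:L2}, (A2) and (A3),
\begin{equation}
\label{eq:incr}
\E|Y_t-Y_u|^2\lesssim|t-u|,\qquad\E|\theta_t-\theta_u|^2\lesssim|t-u|+\gamma^2|t-u|^{2H}.
\end{equation}

\emph{Step 1: stability.} For $u\in(t_{i-1},t_i]$, put $\underline u=t_{i-1}$ and $\chi_u=X_{u-}-X_{\underline u}$, so that $\E|\chi_u|^2\lesssim n^{-1}$. Integration by parts gives
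\[
D_iD_i^\top=[X]_{t_i}-[X]_{t_{i-1}}+\int_{t_{i-1}}^{t_i}(\chi_u\,dX_u^\top+dX_u\,\chi_u^\top).
\]
Hence $y_i=\bar Y_{t_i}$, where $\bar Y_t=\int_0^t\bar f_u\,dX_u+\int_0^t\bar g_u\,dA_u$ has predictable integrands satisfying
\[
\bar g_u=\tilde g(\bar Y_{\underline u}),\qquad|\bar f_u-\tilde f(\bar Y_{\underline u})|\lesssim|\chi_u|.
\]
The true $f$ and $g$ are Lipschitz, so \eqref{eq:L2} and \eqref{eq:incr} give
\[
\E|\bar Y_t-Y_t|^2\lesssim\delta^2+n^{-1}+\int_0^t\E|\bar Y_{\underline u}-Y_{\underline u}|^2\,du.
\]
Gronwall's lemma proves \eqref{eq:stable}. No continuity of $\tilde f$ or $\tilde g$ was used. When $\delta+n^{-1/2}\lesssim h$, it also follows that
\begin{equation}
\label{eq:freeze}
\E|\bar f_u-f(Y_t)|^2\lesssim h^2+\tau\qquad\text{for }t<u\le t+\tau.
\end{equation}

\emph{Step 2: a covering bound for perturbed paths.} Suppose that, on a window $[t,t+\tau]$,
\[
\bar Y_u=\bar Y_t+V_u+\Gamma_u,\qquad\Gamma_u=F_u+\int_t^u\phi\,dW+\int_t^u\psi\,dJ,
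\]
where $F$ has expected total variation $O(\tau)$. Let $T_0=t$, and let $T_{l+1}$ be the first time after $T_l$ at which $|\Gamma-\Gamma_{T_l}|>h$. Let $N$ be the number of $l\ge1$ with $T_l\le t+\tau$. Between consecutive such times, one of the three parts of $\Gamma$ changes by at least $h/3$. Sum the first, second and $p$th powers of their respective increments, where $p\in\{r,2\}$. This gives
\begin{equation}
\label{eq:exits}
\E N\lesssim\frac\tau h+\int_t^{t+\tau}\Bigl(\frac{\E|\phi_u|^2}{h^2}+\frac{\E|\psi_u|^p}{h^p}\Bigr)\,du.
\end{equation}
For the jump part we used the Burkholder--Davis--Gundy inequality on each stochastic interval, followed by $(\sum|\psi\,\Delta J|^2)^{p/2}\le\sum|\psi\,\Delta J|^p$ and (A1).

Suppose also that, for every stopping time $T$ with values in the window,
\[
\E\bigl[\cN(\{V_u-V_T:T\le u\le t+\tau\},h)\mid\F_T\bigr]\le N_0.
\]
On $[T_l,T_{l+1})$, the path of $\bar Y$ stays within $h$ of a translate of the path of $V-V_{T_l}$. Translating a set and enlarging it by $h$ multiplies $\cN(\cdot,h)$ by at most a constant. Conditioning at each $T_l$ and summing, we obtain
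\begin{equation}
\label{eq:glue}
\E\,\cN(\bar Y[t,t+\tau],h)\lesssim N_0\,(1+\E N).
\end{equation}

\emph{Step 3: the four cases.} If $m=1$, then $\cN(\bar Y[0,1],h)\le2+2\sup_t|\bar Y_t|/h$, which has expectation $O(h^{-1})$.

For arbitrary $d$ and $m$, take the window $[0,1]$, $V=0$ and $p=2$. Then \eqref{eq:exits} and \eqref{eq:glue} give the bound $O(h^{-2})$, which settles the case $d\wedge m\ge3$.

If $d=1$, cover $[0,1]$ by $O(h^{-1})$ windows of length $\tau=h$, and take $V_u=f(Y_t)(X_u-X_t)$. Then $\psi_u=\bar f_u-f(Y_t)$ and $\phi_u=\psi_u\theta_u^{1/2}$. So \eqref{eq:freeze} and \eqref{eq:exits} with $p=2$ give $\E N\lesssim1$. The points $V_u-V_T$ lie on a segment whose length is at most $C\sup_u|X_u-X_T|$, and this has conditional expectation $O(h^{1/2})$. Thus $N_0\lesssim h^{-1/2}$, and the total over all windows is $O(h^{-3/2})$.

If $d\wedge m=2$, use windows of length $\tau=h^\varpi$, where $\varpi=\max\{r,2/(1+2H)\}\in[1,2)$. Take $V_u=f(Y_t)\theta_t^{1/2}(W_u-W_t)$, so that
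\[
\phi_u=\bar f_u\theta_u^{1/2}-f(Y_t)\theta_t^{1/2},\qquad\psi_u=\bar f_u.
\]
The square root is Lipschitz on $\Theta$. Hence \eqref{eq:incr}, \eqref{eq:freeze} and \eqref{eq:exits} with $p=r$ give
\[
\E N\lesssim\tau h^{-1}+\tau(h^2+\tau+\tau^{2H})h^{-2}+\tau h^{-r}\lesssim1.
\]
The matrix $f(Y_t)\theta_t^{1/2}$ is bounded and has rank at most two. So, given $\F_T$, the process $V-V_T$ is a bounded linear image of a planar Brownian motion. The planar Wiener sausage of fixed radius, run for time $x\ge1$, has expected area $O(x/\log(ex))$ \citep{s1964}. With radius $\sqrt2$, its area bounds the number of unit grid squares that the motion visits. Brownian scaling with $x=\tau h^{-2}=h^{\varpi-2}$ gives $N_0\lesssim\tau h^{-2}/\log(e/h)$. Summing over the $O(\tau^{-1})$ windows completes the proof of \eqref{eq:cover}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{A:upper}

Let $L\ge1$ be the smallest integer such that $h=2^{-L}$ satisfies $nh^{2s}\le\Lambda(h)$, and put $\delta=h^s$. Then
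\begin{equation}
\label{eq:h}
\delta\asymp\eps_n,\qquad n\delta^2\asymp\Lambda(h)\gtrsim\log n,\qquad\delta\le h,\qquad h\gtrsim n^{-1/3}.
\end{equation}
Choose $\rho$ and $M$ in the supports of their priors with $\rho\asymp\eps_n+\rho_n$ and $M\asymp n\rho^2$. Since $\rho_n^{2H+1}=\gamma n^{-H}$ and $\rho_n\lesssim1$, we have
\begin{equation}
\label{eq:rho}
\gamma M^{-H}\lesssim\rho,\qquad\gamma n^{-H}\lesssim\rho.
\end{equation}
By \eqref{eq:incr}, the third term in Theorem~\ref{thm:oracle} is therefore $O(\rho^2)$. It remains to construct a comparison sequence for which the first two terms are also $O(\rho^2)$.

\emph{Step 1: the comparison sequence.} Under $Q$, set $\tilde m=m$ and fix $L$, $M$ and $\rho$ as above. Draw $\sigma$ from its prior conditioned on the interval $[s-(s-s_0)/L,\,s)$. Then $\lfloor\sigma\rfloor=s_0$ and $L(s-\sigma)\le1$. The divergence of this law of the hyperparameters from their prior is $O(\log n)$.

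Let $\phi$ be an entry of $a$, $f$ or $g$, and let $P_I$ be its Taylor polynomial of degree $s_0$ at $y_I$. For $I\in\mathcal D_j$ with parent cube $I'$, write
\[
P_I(y)-P_{I'}(y)=\sum_{|\alpha|\le s_0}c_{I,\alpha}\{2^j(y-y_I)\}^\alpha,
\]
where $P_{I'}=0$ if $j=0$. By Taylor's theorem the left side is $O(2^{-js})$ on $I$, so $|c_{I,\alpha}|\lesssim2^{-js}$. Under $Q$, given $\sigma$, let the variables $2^{-j\sigma}\zeta_{I,\alpha}$ be independent and uniform on the intervals $c_{I,\alpha}\pm\delta2^{j-L}$. The Taylor polynomials in \eqref{eq:prior} telescope. It follows that, for every draw from $Q$, the functions $\tilde a$, $\tilde f$ and $\tilde g$ are within $O(\delta)$ of $a$, $f$ and $g$ on all of $\RR^m$. They do not depend on $\omega$, so \eqref{eq:stable} and \eqref{eq:cover} apply to each draw.

For the exogenous part, let $u_0=0$ and $u_l=U_{l/M}+\rho\zeta_l'$ for $1\le l<M$, where the $\zeta_l'$ are independent standard Gaussian symmetric matrices under $Q$. Define $\bar\vartheta_i$ by \eqref{eq:rec} and \eqref{eq:vartheta}. It depends on $U$ only at the time $\lfloor Mt_{i-1}\rfloor/M\le t_{i-1}$, so it has the required measurability. The projection is a contraction and fixes $\theta_i^\star$. Hence \eqref{eq:stable}, (A3) and \eqref{eq:rho} give
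\[
\E\int\|\bar\vartheta-\theta^\star\|_n^2\,dQ\lesssim\delta^2+n^{-1}+\rho^2+\gamma^2M^{-2H}\lesssim\rho^2.
\]

\emph{Step 2: only visited cubes contribute to the divergence.} Fix $\omega$ and the hyperparameters. Let $\zeta_I$ be the finite vector of all coefficients attached to the cube $I$, and let $Q_I$ and $\Pi_I$ be its laws under $Q$ and $\Pi$. For $I\in\mathcal D_j$, each coordinate of $\zeta_I$ is uniform under $Q_I$ on an interval with center $O(1)$ and half-width
\[
2^{j\sigma}\delta\,2^{j-L}\in\bigl[2^{-(L-j)(s+1)-1},\,1\bigr].
\]
Therefore
\begin{equation}
\label{eq:cost}
\log(dQ_I/d\Pi_I)\le C(1+L-j).
\end{equation}

Let $S=S(\zeta)$ be the finite set of cubes, of levels $0,\ldots,L$, that contain one of $y_0,\ldots,y_{n-1}$. Suppose that another coefficient array agrees with $\zeta$ on $S(\zeta)$. By induction in \eqref{eq:rec}, it produces the same $y_0,\ldots,y_{n-1}$, and hence the same $S$ and the same values $\tilde a(y_i)$. So, for each finite set $S_0$, the event $\{S=S_0\}$ is determined by $(\zeta_I:I\in S_0)$. There are countably many such $S_0$. It follows that the $Q$-law of the pair $(S,(\zeta_I)_{I\in S})$ has density
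\[
\prod_{I\in S}\frac{dQ_I}{d\Pi_I}(\zeta_I)
\]
with respect to its $\Pi$-law. By \eqref{eq:cost}, the divergence between these two laws is at most
\[
C\sum_{j=0}^L(1+L-j)\int\cN(\{y_0,\ldots,y_{n-1}\},2^{-j})\,dQ.
\]
By \eqref{eq:h}, the bound \eqref{eq:cover} holds at every scale $2^{-j}\ge h$. Moreover $x\Lambda(x)$ is nonincreasing on $(0,1]$, so $\Lambda(2^{-j})\le2^{j-L}\Lambda(h)$. The expectation of the last display is thus $O(\Lambda(h))$.

\emph{Step 3: conclusion.} For fixed $\omega$, the chain rule shows that the divergence of the $Q$-law of $(u_l)$ from the random walk prior is
\[
\frac1{2\rho^2}\sum_{l=1}^{M-1}\int|U_{l/M}-u_{l-1}|^2\,dQ.
\]
By (A3) and \eqref{eq:rho}, its expectation is $O(M)$. Under both $Q$ and $\Pi$, the volatility vector is the same function of the hyperparameters, of $(S,(\zeta_I)_{I\in S})$ and of $(u_l)$. The last two are independent given the hyperparameters. The chain rule and the data processing inequality now give
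\[
\E\,\KL(\bar\mu,\mu)\lesssim\log n+\Lambda(h)+M\lesssim n\rho^2.
\]
Theorem~\ref{thm:oracle} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{A:lower}

It suffices to bound the minimax risk below by each of the three terms separately. Let $\phi_t$ denote the $\nm(0,tI)$ density.

\emph{Step 1: transition densities.} Let $v(t,x)$ be a bounded Lipschitz scalar function, with Lipschitz constant $\mathrm{Lip}(v)$ in $x$. Let $p(t,t',x,y)$ be the transition density of $dX_t=\{1+v(t,X_t)\}^{1/2}\,dW_t$. Put $\Delta=t'-t$ and $\epsilon=\sup|v|+\Delta^{1/2}\mathrm{Lip}(v)$. We claim that, if $\epsilon\le1/4$, then
\begin{equation}
\label{eq:param}
|p(t,t',x,y)-\phi_\Delta(y-x)|\le C\epsilon\,\phi_{3\Delta/2}(y-x),
\end{equation}
where $C$ depends only on $d$. For bounded, uniformly elliptic, Lipschitz coefficients, the classical parametrix expansion \citep[see][]{kkm2017} states that $p=\sum_{j\ge0}\tilde p\otimes\Psi^{\otimes j}$. Here
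\begin{align*}
\tilde p(t,t',x,y)&=\phi_{\int_t^{t'}\{1+v(u,y)\}\,du}(y-x),\\
\Psi(t,t',x,y)&=\tfrac12\{v(t,x)-v(t,y)\}\,\mathrm{tr}\,\nabla_x^2\tilde p(t,t',x,y),
\end{align*}
and $(F\otimes F')(t,t',x,y)=\int_t^{t'}\!\int F(t,u,x,z)F'(u,t',z,y)\,dz\,du$. The variance in $\tilde p$ lies in $[3\Delta/4,5\Delta/4]$, so
\[
|\tilde p-\phi_\Delta|\le C\sup|v|\,\phi_{3\Delta/2},\qquad|\Psi|\le C\,\mathrm{Lip}(v)\,\Delta^{-1/2}\phi_{3\Delta/2}.
\]
By the semigroup property and the beta integral, the $j$th term of the series is at most $C(C\epsilon)^j\phi_{3\Delta/2}/\Gamma(1+j/2)$ in absolute value. Summing over $j\ge1$ proves \eqref{eq:param}. Since $\int\phi_{3/2}^2/\phi_1<\infty$, we also obtain
\begin{equation}
\label{eq:hell}
\int(\sqrt p-\sqrt{\phi_\Delta})^2\,dy\le\int\frac{(p-\phi_\Delta)^2}{\phi_\Delta}\,dy\lesssim\epsilon^2.
\end{equation}

\emph{Step 2: the terms $\eps_n^2$ and $\rho_n^2$.} We treat five cases together, all with $\beta=0$ and $J=0$. In the four cases of \eqref{eq:eps}, take $h$ and $\delta$ from \eqref{eq:h} and let, respectively,
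\[
V_t=X_t^1,\qquad(t,X_t^1),\qquad(X_t^1,X_t^2),\qquad(X_t^1,X_t^2,X_t^3).
\]
The fifth case gives the term $\rho_n^2$, and is needed only when $\rho_n\ge\eps_n$. In that case let $V_t=t$, $\delta=\rho_n$ and $h=(n\rho_n^2)^{-1}$, and read $\Lambda(h)$ as $h^{-1}$. Note that then $\delta=\gamma h^H$. In all five cases, $h\to0$ and $nh\to\infty$ uniformly in $\gamma$, and $n\delta^2\asymp\Lambda(h)\lesssim n$.

Let $d_V$ be the dimension of $V$. Fix a smooth $\psi:\RR^{d_V}\to[0,1]$ that is supported in $(1/4,3/4)^{d_V}$ and equals one on $[3/8,5/8]^{d_V}$. For $k\in\mathbb Z^{d_V}$, let $I_k=h(k+[0,1)^{d_V})$, and call $h(k+[3/8,5/8]^{d_V})$ its core. For independent uniform signs $e_k$ and a small constant $c_1>0$, let $X$ solve \eqref{eq:X} with
\[
\theta_t=\{1+v(V_t)\}I,\qquad v(y)=c_1\delta\sum_ke_k\,\psi(y/h-k).
\]
For small $c_1$, these models belong to $\cP$. In the first four cases, take $U=0$ and $Y=(V,0,\ldots,0)$. Then $f$ and $g$ are known constants, $Y_{t_i}$ is observed, and the entries of $a$ have $C^s$ norm at most $1+Cc_1$. In the fifth case, take $a=I$ and $U_t=v(t)I$, so that $|U_t-U_u|\le Cc_1\gamma|t-u|^H$.

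The constants below do not depend on $c_1$, and expectations include the signs. In Step~1 we have $\epsilon\lesssim c_1$ on every subinterval of $[0,1]$, because $\delta\le h$ whenever $v$ depends on $x$. On a sampling interval we have $\epsilon\lesssim c_1\delta$, because $h\gtrsim n^{-1/2}$ in those cases.

Let $N_k$ be the number of $i\le n$ for which $V_{t_{i-1}}$ lies in the core of $I_k$. Let $\hat e_{k,i}$ be the conditional mean of $e_k$ given $X_{t_1},\ldots,X_{t_i}$ and all the other signs. When $V_{t_{i-1}}$ is in the core of $I_k$, we have $\theta_i^\star=(1+c_1\delta e_k)I$. Conditioning on the data and the other signs therefore shows that every estimator satisfies
\begin{equation}
\label{eq:bayes}
\E\|\tilde\theta-\theta^\star\|_n^2\ge\frac{c_1^2\delta^2}n\sum_k\E\bigl\{N_k(1-\hat e_{k,n}^2)\bigr\}.
\end{equation}
We show that, for small $c_1$ and large $n$,
\begin{equation}
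\label{eq:three}
\sum_k\E N_k\ge cn,\qquad\sum_k\E N_k^2\lesssim\frac{n^2}{\Lambda(h)},\qquad\sum_k\E\hat e_{k,n}^2\lesssim c_1^2n\delta^2+n^{-1}.
\end{equation}

Let $d'\in\{0,1,2,3\}$ be the number of price coordinates in $V$. By \eqref{eq:param}, the law of $X_t$ is within $Cc_1$ of $\nm(0,tI)$ in total variation. For $t\ge1/2$, the probability that these $d'$ coordinates all lie in $h(\mathbb Z+[3/8,5/8])$ is thus at least $4^{-d'}-o(1)-Cc_1$. The proportion of sampling times in $[1/2,1]$ that lie in this set tends to $1/4$. This proves the first bound.

For the second, \eqref{eq:param} shows that the price coordinates of $V$ at two times a distance $t$ apart are within $h$ of each other with probability at most $C\min\{1,(h^2/t)^{d'/2}\}$. Put $t_*=h$ if $V$ includes time, and $t_*=1$ otherwise. Counting pairs of observations in the same cube gives
\[
\sum_k\E N_k^2\lesssim n+n^2\int_0^{t_*}\min\{1,(h^2/t)^{d'/2}\}\,dt.
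\]
In the five cases the integral is of order $h$, $h^{3/2}$, $h^2\log(e/h)$, $h^2$ and $h$. Each of these equals $1/\Lambda(h)$, and $\Lambda(h)\lesssim n$, so the second bound follows.

For the third, note that $(\hat e_{k,i})_i$ is a martingale started at zero. Let $p_\pm$ be the transition densities of the $i$th step when $e_k=\pm1$, and put $\pi=(1+\hat e_{k,i-1})/2$. By Bayes's formula, the $i$th increment of the martingale has conditional variance
\[
4\pi^2(1-\pi)^2\int\frac{(p_+-p_-)^2}{\pi p_++(1-\pi)p_-}\le\int\frac{(p_+-p_-)^2}{p_++p_-}.
\]
For the one index $k$ with $V_{t_{i-1}}\in I_k$, this is at most $2\int(\sqrt{p_+}-\sqrt{p_-})^2$, which is $O(c_1^2\delta^2)$ by \eqref{eq:hell}. For any other $k$, it is at most $\int|p_+-p_-|$. The two diffusions can be coupled until $V$ reaches the support of the $k$th bump, so this integral is at most twice the probability of reaching it during the step. Let $O_i$ be the oscillation of $V$ during the step. The number of such other bumps that are reached is zero if $O_i<h/4$, and is at most $C(O_i/h)^{12}$ otherwise. In the first four cases its expectation is $O((nh^2)^{-6})=O(n^{-2})$, by the Burkholder--Davis--Gundy inequality and \eqref{eq:h}. In the fifth case it is zero for large $n$. Summing over $i$ completes the proof of \eqref{eq:three}.

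By the Cauchy--Schwarz inequality, $|\hat e_{k,n}|\le1$ and \eqref{eq:three},
\[
\sum_k\E(N_k\hat e_{k,n}^2)\lesssim\Bigl\{\frac{n^2}{\Lambda(h)}\,(c_1^2n\delta^2+n^{-1})\Bigr\}^{1/2}\lesssim n\,(c_1+n^{-1/2}).
\]
For small $c_1$ and large $n$, this is at most half of $\sum_k\E N_k$. Hence the right side of \eqref{eq:bayes} is at least a constant times $\delta^2$. The supremum over $\cP$ is at least this average over the signs, which gives the terms $\eps_n^2$ and $\rho_n^2$.

\emph{Step 3: the term $n^{-(2-r)}$.} For L\'evy processes with $r>1$, \citet{jr2014} found the squared rate $(n\log n)^{-(2-r)}$. The logarithm disappears here because the compensator may depend on the path. We construct a discontinuous martingale whose sampled increments are exactly Gaussian, an idea related to the martingales with Gaussian marginals of \citet{hk2007}. It suffices to take $d=1$, since the other coordinates can be independent Brownian motions.

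Let $\delta=c_1n^{r/2-1}$. The function $\phi_{1/2+\delta}-\phi_{1/2}$ is negative on an interval $(-x_0,x_0)$ and nonnegative outside it. Let $\pi_+$ be its positive part, normalized to be a probability density. That positive part has mass of order $\delta$ and fourth moment $O(\delta)$, so $\pi_+$ has a bounded fourth moment. Put
\[
\pi_0(x)=\bigl\{1-\phi_{1/2+\delta}(x)/\phi_{1/2}(x)\bigr\}_+\le\delta.
\]
For $|x|<x_0$, symmetry of $\pi_+$ shows that $y\mapsto(1+x/y)\pi_+(y)$ is a probability density with mean $x$.

Let $X=W+J$, where $J$ is constructed separately on each sampling interval. Let $x$ be $n^{1/2}$ times the increment of $W$ over the first half of the interval. During the second half, $J$ jumps at most once, with constant hazard $-2n\log\{1-\pi_0(x)\}$, and therefore with probability $\pi_0(x)$. The jump has size $n^{-1/2}(y-x)$, where $y$ has density $(1+x/y)\pi_+(y)$. Given $x$, these choices are independent of $W$ and of the other intervals. The jumps have conditional mean zero, so $J$ is a martingale, and
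\[
\int(|z|^r\vee|z|^4)\,\nu_t(dz)\lesssim n\delta\,n^{-r/2}=c_1.
\]
For small $c_1$, this model belongs to $\cP$ and has $\theta\equiv1$.

Since $\pi_0\phi_{1/2}$ is even, the sum of $x$ and the rescaled jump has density
\[
(1-\pi_0)\phi_{1/2}+\pi_+\int\pi_0\phi_{1/2}=\min(\phi_{1/2},\phi_{1/2+\delta})+(\phi_{1/2+\delta}-\phi_{1/2})_+=\phi_{1/2+\delta}.
\]
Adding the Brownian increment over the second half shows that $Z_1,\ldots,Z_n$ are iid $\nm(0,1+\delta)$. The observations thus have the same law as in the model with $\theta\equiv1+\delta$ and no jumps. Every estimator has risk at least $\delta^2/4$ under one of these two models. \qed

\end{document}
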